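# On the white noise limit of mean-field control problems with controlled diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the white noise limit of mean-field control problems in which the control multiplies a coloured Gaussian noise. The coefficients are bounded and regular, the action space is compact, and the controller acts with a vanishing delay and a vanishing holding time. The part of the noise that the controller can predict is assumed bounded in mean; without a holding time, this is necessary for tightness. Along a subsequence that does not depend on the system, the attainable laws and the values converge to those of a relaxed problem of a new type, which has an optimal control. A relaxed action has three components: the law of the control, its correlation with the noise, and its correlation with its own past. The martingale measure relaxation and the relaxation by averaged coefficients, in Stratonovich form, are special cases, and in general the limit is neither. We compute it in three regimes. For fractional noise with $H\downarrow\frac12$, a delay much larger than $(H-\frac12)^2$ and holding time $\Delta$, the limit generator is a convex combination of the two classical ones, with weight $\lim\Delta^{2H-1}$.

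## 1. Introduction

We study the optimal control of the mean-field equation

$$
dX_t=b(t,X_t,E\Psi(X_t),u_t)\,dt+\sigma(t,X_t,E\Psi(X_t),u_t)\,\xi_t\,dt,\qquad X_0=x,
$$

where $\xi$ is a stationary Gaussian process close to white noise.

When $\xi$ is exactly white, limits of oscillating controls are described by measure valued controls $\mu_t(da)$, and two state equations have been proposed for them. The first averages $b$ and $\sigma$ against $\mu_t$ [4]. The second averages the generator and is driven by an orthogonal martingale measure [7, 8]. Bahlali, Mezerdi and Mezerdi [1] used the Rademacher functions to show that the first model does not describe the limits of strict controls, and proved existence of optimal controls for the second. See also [15], and [13] for a recent characterization of the relaxed dynamics.

White noise is a valid idealization only on time scales longer than the correlation time of the real noise, whereas relaxation concerns arbitrarily short time scales. If only the drift is controlled, the two idealizations are compatible, by the theory of Kushner and Runggaldier [14]. Pradhan, Selk and Yüksel [16] proved robustness within Lipschitz feedbacks for many near-Brownian noises, again with $\sigma$ uncontrolled.

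When $\sigma$ varies rapidly, several separate effects are known. A modulated coupling samples the spectrum of the noise [12]. Oscillating approximations can create Lie bracket drifts [19]. Fractional noise with $H>\frac12$ averages $\sigma$ rather than $\sigma\sigma^*$ [11]. A controller who can predict the noise may make the problem degenerate [6, 17]. We know of no published result identifying the limit of the control problem when $\sigma$ is controlled.

The purpose of this paper is to identify that limit. Theorem 2.6 does so for bounded regular coefficients and Gaussian moving averages, at any speed of switching, provided the predictable part of the noise stays bounded in mean. The limit is a relaxed problem with a compact convex action set $\mathbb K$, which depends on the noise and on the controller's timing but not on the system. The values converge for all systems exactly when certain explicit sets $\mathbb K_n$ converge, which always happens along a subsequence. We then compute $\mathbb K$ in three cases.

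- **Fast switching with negligible prediction** (Corollary 2.13). For a rescaled kernel, $\mathbb K$ is generated by periodic controls. If the kernel is nonnegative, as for Ornstein–Uhlenbeck noise, and the differences of the controlled vector fields commute, the limit value is that of the averaged model set aside in [1], in Stratonovich form. Without these conditions, extra variance and bracket drifts can appear.
- **Fractional noise with $H\downarrow\frac12$ and negligible prediction** (Corollary 2.14). The limit interpolates between the two classical models, with no commutation condition.
- **Sampling without delay, at the square root of the correlation time** (Corollary 2.15). For a rescaled kernel with sufficient decay, the martingale measure model acquires an explicit additional drift.

The proof rests on a Wong–Zakai approximation which is uniform over all controls. It combines martingale estimates with Davie's expansion [5], applied to vector field valued drivers as in [2]. Describing a limit problem by a set of time averages is an idea from singular perturbation theory, see [3].

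## 2. The limit control problem

### 2.1 Controlled mean-field equations with coloured noise

Let $\mathbb A$ be a compact metric space, $a_0\in\mathbb A$ and $T>0$. A *regime* consists of a real kernel $k\in L^2(0,\infty)$, extended by zero, a delay $\vartheta\ge0$ and a holding time $\Delta\ge0$. Put

$$
\tau(t)=\Delta\lfloor t/\Delta\rfloor-\vartheta\quad(\Delta>0),\qquad \tau(t)=t-\vartheta\quad(\Delta=0).
$$

The intervals $[j\Delta,(j+1)\Delta)$ are called *cells*. If $\Delta=0$, conditions about cells are void and every number counts as a multiple of $\Delta$.

A *strict control* consists of the following objects.

- A probability space with a filtration $(\mathcal F_t)_{t\in\mathbb R}$ and an $m$-dimensional Brownian motion $W$ indexed by $\mathbb R$. For $s<t$, the increment $W_t-W_s$ is $\mathcal F_t$-measurable and independent of $\mathcal F_s$.
- An $\mathbb A$-valued process $(u_t)_{t\ge0}$, constant on cells, such that $u_t$ is $\mathcal F_{\tau(t)}$-measurable. If $\Delta=0$, we require $(u_{t+\vartheta})$ to be progressively measurable.

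As in [1], the space may vary with the control. The noise, the state in $\mathbb R^d$ and the cost are

$$
\xi_t=\int_{-\infty}^tk(t-v)\,dW_v,
$$

$$
X_t=x+\int_0^t\big[b(s,X_s,E\Psi(X_s),u_s)+\sigma(s,X_s,E\Psi(X_s),u_s)\xi_s\big]ds,\tag{2.1}
$$

$$
J=E\Big[\int_0^Th(t,X_t,E\varphi(X_t),u_t)\,dt+g(X_T,E\varphi(X_T))\Big].
$$

The functions $\Psi,\varphi$ are vector valued, and $\sigma_1,\dots,\sigma_m$ are the columns of $\sigma$. We write $y$ for the mean-field argument and $D$ for the derivative in $x$. The next two assumptions hold throughout.

**(H1)** The functions $b,\Psi$ are bounded, continuous, and Lipschitz in $(x,y)$ uniformly in $(t,a)$. The function $\sigma$ and its derivatives in $(x,y)$ up to order three are bounded and continuous.

**(H2)** The functions $h,g,\varphi$ are bounded and continuous.

**Proposition 2.1.** *For each strict control, (2.1) has a unique solution.*

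**Proof.** Replace $E\Psi(X_t)$ by a continuous function $y_t$ and solve pathwise, obtaining $X^y$. Gronwall's lemma gives

$$
|X^y_t-X^{y'}_t|\le Ce^{C\int_0^T(1+|\xi_s|)ds}\int_0^t(1+|\xi_s|)|y_s-y'_s|\,ds .
$$

Since $\xi$ is stationary and Gaussian, $|E\Psi(X^y_t)-E\Psi(X^{y'}_t)|\le C_k\int_0^t|y_s-y'_s|ds$. Picard iteration concludes. ∎

We split $\xi=e+\zeta$ into the part the controller can predict and the rest:

$$
e_r=E[\xi_r\mid\mathcal F_{\tau(r)}],\qquad \zeta_r=\int K(r,v)\,dW_v,\qquad K(r,v)=k(r-v)1_{\{\tau(r)<v<r\}}.
$$

The $L^2$ norm of a component of $e_r$ is $\Delta$-periodic in $r$, with mean

$$
\kappa=\int_0^1\Big(\int_{\vartheta+s\Delta}^\infty k^2\Big)^{1/2}ds .
$$

We consider a sequence of regimes $(k_n,\vartheta_n,\Delta_n)$ satisfying the following assumption.

**(H3)** (i) There are positive numbers $\ell_n\to0$, with $\ell_n\ge\vartheta_n+\Delta_n$, such that

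$$
\int_0^{\ell_n}k_n\to1,\qquad \sup_n\int_0^{\ell_n}|k_n|<\infty,\qquad \int_{\ell_n}^\infty k_n^2\to0 .
$$

(ii) $\sup_n\kappa_n<\infty$.

Part (i) says that the noise becomes white. Part (ii) is discussed in Proposition 2.11. We usually omit the index $n$. From now on, constants $C$ depend neither on $n$ nor on the control. Put

$$
\bar k=k1_{[0,\ell]},\qquad R(r)=\int\bar k(v)\bar k(v+r)\,dv .
$$

Note that $|K(r,v)|\le|\bar k(r-v)|$.

**Example.** Ornstein–Uhlenbeck noise corresponds to $k(r)=\varepsilon^{-1}e^{-r/\varepsilon}$. If $\varepsilon,\vartheta,\Delta\to0$, part (i) holds. Part (ii) holds as soon as $\vartheta\ge\frac\varepsilon2\log\frac1\varepsilon$ or $\Delta\ge\sqrt\varepsilon$.

### 2.2 The relaxed control problem

#### 2.2.1 Discussion of the relaxed actions

Consider the example of [1], $dX=u\,\xi\,dt$, now with Ornstein–Uhlenbeck noise. If $u$ is the Rademacher function with half period $\Delta$, the variance of $X$ grows at the asymptotic rate

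$$
1-\frac{2\varepsilon}{\Delta}\tanh\frac{\Delta}{2\varepsilon}.
$$

This takes every value in $(0,1)$. If instead $\Delta=0$ and $u=\operatorname{sign}e$, then $X$ has mean drift $\kappa\sqrt{2/\pi}$. In all these cases the actions $\pm1$ are used equally often. So a measure on $\mathbb A$ cannot determine the limit.

We therefore use triples $q=(\mu,\nu,\pi)$ in the dual of $C(\mathbb A)\times C(\mathbb A)^m\times C(\mathbb A^2)$. Fix a dense sequence $(f_i)$ in the unit ball of this space and set $|q|=\sum_i2^{-i}|\langle q,f_i\rangle|$. This norm metrizes weak convergence on sets bounded in total variation. For a strict control put

$$
q^u_t=\Big(\delta_{u_t},\ e_t\,\delta_{u_t},\ \int_0^\infty R(r)\,\delta_{(u_t,u_{t+r})}\,dr\Big),
$$

and define

$$
\mathbb K_n=\text{closure of }\Big\{E\int_0^1q^u_t\,dt:\ u\text{ strict in the }n\text{-th regime}\Big\}.
$$

These sets are convex, since one may choose between two controls by an initial coin toss. By (H3) they are uniformly bounded in total variation. The closed subsets of a compact metric space form a compact space for the Hausdorff distance. Hence **along a subsequence, $\mathbb K_n$ converges to a compact convex set $\mathbb K$.** Neither $T$ nor the coefficients enter this construction.

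Let $\pi^\top$ be the image of $\pi$ under exchange of the coordinates. For $q\in\mathbb K$ the measure $\pi+\pi^\top$ is positive semidefinite. Indeed, for $f\in C(\mathbb A)$,

$$
2\int_0^1\!\!\int_0^\infty R(r)f(u_t)f(u_{t+r})\,dr\,dt=\int\Big(\int_0^1\bar k(t-v)f(u_t)\,dt\Big)^2dv+O(\ell).
$$

Omitting the arguments $(t,x,y)$, set

$$
\bar b(q)=\int b(a)\,\mu(da)+\sum_i\int\sigma_i(a)\,\nu^i(da)+\sum_i\iint D\sigma_i(a')\sigma_i(a)\,\pi(da,da'),
$$

$$
c(q)=\iint\sigma(a)\sigma(a')^*\,(\pi+\pi^\top)(da,da').
$$

With $\partial_i^a=\sigma_i(a)\cdot\nabla_x$, the corresponding generator is

$$
L^q=\int b(a)\cdot\nabla\,\mu(da)+\sum_i\int\partial_i^a\,\nu^i(da)+\sum_i\iint\partial_i^a\partial_i^{a'}\,\pi(da,da').
$$

**Definition 2.2.** Let $\mathbb M$ be a weakly compact set of triples for which $\mu$ is a probability and $\pi+\pi^\top$ is positive semidefinite. An *$\mathbb M$-relaxed control* consists of a progressively measurable $\mathbb M$-valued process $q_t=(\mu_t,\nu_t,\pi_t)$ and a continuous adapted process $X$, on some filtered space, such that $X_0=x$ and

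$$
X_t-\int_0^t\bar b(s,X_s,E\Psi(X_s),q_s)\,ds
$$

is a martingale with bracket $\int_0^tc(s,X_s,E\Psi(X_s),q_s)\,ds$. Its cost is $J$, with $h$ integrated against $\mu_t$.

Equivalently, $dX=\bar b\,dt+c^{1/2}dB$ for a Brownian motion $B$ on an extension of the space. A nonnegative matrix function with bounded second derivatives has a Lipschitz square root [18, Theorem 5.2.3]. So this mean-field equation has bounded continuous coefficients, Lipschitz in $(x,y)$, and it has a unique solution for given $(q,B)$.

Let $\mathbb V$ be the compact space of positive measures on $[0,T]\times\mathbb A$ with time marginal $dt$. Denote by $\mathcal P(\mathbb M)$ the set of laws of $(X,dt\,\mu_t(da))$ on $C([0,T];\mathbb R^d)\times\mathbb V$ under $\mathbb M$-relaxed controls. Denote by $\mathcal P_n$ the set of laws of $(X,dt\,\delta_{u_t}(da))$ under strict controls of the $n$-th regime. We use the Prokhorov metric. By (H2), $J$ is a continuous function of the law. Its infima over the two sets are $V(\mathbb M)$ and $V_n$.

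**Remark 2.3.** Let $\operatorname{diag}\mu$ be the image of $\mu$ under $a\mapsto(a,a)$. For $\rho\in[0,1]$ put

$$
\mathbb M_\rho=\Big\{\big(\mu,\ 0,\ \tfrac\rho2\operatorname{diag}\mu+\tfrac{1-\rho}2\,\mu\otimes\mu\big):\ \mu\text{ a probability on }\mathbb A\Big\}.
$$

The generator is then

$$
\int b(a)\cdot\nabla\,\mu(da)+\frac\rho2\sum_i\int(\partial_i^a)^2\mu(da)+\frac{1-\rho}2\sum_i\Big(\int\partial_i^a\,\mu(da)\Big)^2.\tag{2.2}
$$

Thus $\mathbb M_1$ gives the martingale measure model and $\mathbb M_0$ the averaged model, each with its Stratonovich correction. If $\sigma$ does not depend on $x$, they are exactly the two models compared in [1].

#### 2.2.2 Approximation by an Itô equation

Assume (H3). Put $A_t=t+\int_0^t|e_r|dr$. Since $e$ is Gaussian,

$$
\|A_t-A_s\|_{L^p}\le C_p(t-s+\Delta).\tag{2.3}
$$

On a partition of $[0,T]$ of mesh $\eta$, the largest increment of $A$ therefore has second moment at most $C(\eta+\Delta)^2/\eta$. Hence the sequence $(A^n)$ is tight in $C[0,T]$.

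Put $R^0(r,r')=\int K(r,v)K(r',v)dv$, so that $\int|R^0(r,r')|dr'\le C$.

**Lemma 2.4.** *Let $f,f'$ be real measurable processes bounded by $1$, with $f_r,f'_r$ measurable for $\mathcal F_{\tau(r)}$. Let $s<t$ and $p\ge2$.*

*1) We have $\int_s^tf_r\zeta^i_r\,dr=\int\big(\int_s^tf_rK(r,v)dr\big)dW^i_v$, and its $L^p$ norm is at most $C_p\sqrt{t-s}$.*

*2) The variable*

$$
\iint_{s<r<r'<t}f_rf'_{r'}\big(\zeta^i_r\zeta^j_{r'}-1_{\{i=j\}}R^0(r,r')\big)\,dr\,dr'
$$

*is an Itô integral over $[s-\ell,t]$, and its $L^p$ norm is at most $C_p(t-s)$.*

*Only part (i) of (H3) is needed.*

**Proof.** Let $\chi(v)=\int_s^t|\bar k(r-v)|dr$. Young's convolution inequality gives $\int\chi^2\le C(t-s)$.

1) Since $K(r,v)=0$ for $v\le\tau(r)$, the factor $f_r$ can be moved inside the integral defining $\zeta_r$. The stochastic Fubini theorem gives the identity. The integrand is bounded by $\chi$, and the Burkholder–Davis–Gundy (BDG) inequality gives the estimate.

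2) Put $\zeta_{r,v}=\int_{-\infty}^vK(r,w)dW_w$. By Itô's formula,

$$
\zeta^i_r\zeta^j_{r'}-1_{\{i=j\}}R^0(r,r')=\int\zeta^i_{r,v}K(r',v)\,dW^j_v+\int\zeta^j_{r',v}K(r,v)\,dW^i_v .
$$

Both integrands vanish for $v\le\tau(r')$, and $f_rf'_{r'}$ is $\mathcal F_{\tau(r')}$-measurable. We move this factor inside and apply the stochastic Fubini theorem. The first integrand becomes

$$
\int_s^tf'_{r'}K(r',v)\Big(\int_s^{r'}f_r\zeta^i_{r,v}\,dr\Big)dr'.
$$

The inner integral is an integral as in 1), stopped at time $v$. So the displayed expression has $L^p$ norm at most $C_p\sqrt{t-s}\,\chi(v)$. The second integrand is treated in the same way, integrating first in $r'$. The BDG and Minkowski inequalities finish the proof. ∎

For a strict control with state $X$, put

$$
G_r(z)=b(r,z,E\Psi(X_r),u_r),\qquad F_r(z)=\sigma(r,z,E\Psi(X_r),u_r)
$$

for $r\in[0,T]$, and zero otherwise. Writing $F^i$ for the columns of $F$, define

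$$
S_v=\int K(r,v)F_r\,dr,\qquad \Gamma_r=\sum_i\int_r^\infty R^0(r,r')\,DF^i_{r'}F^i_r\,dr'.
$$

These fields are uniformly bounded and Lipschitz. They involve future values of $u$, but they are adapted, because $K(r,v)\ne0$ forces $\tau(r)<v$. Let $Y$ solve

$$
dY_t=(G_t+F_te_t+\Gamma_t)(Y_t)\,dt+S_t(Y_t)\,dW_t,\qquad Y_0=x.\tag{2.4}
$$

**Proposition 2.5.** *Under (H3), for any sequence of strict controls $u^n$, the sequence $(Y^n)$ is tight and $\sup_{t\le T}|X^n_t-Y^n_t|\to0$ in probability.*

**Proof.** The drift of $Y$ is bounded by $C\,dA_t$ and $S$ is bounded, which gives tightness.

Keep the mean-field terms fixed and multiply $F$ by a smooth cutoff equal to $1$ on a large ball. This changes neither $X$ nor $Y$ before it leaves the ball. By tightness of $(Y^n)$, it suffices to treat fields $F$ supported in a fixed ball.

*Step 1: bounds on the driver.* Define the random vector fields

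$$
Z_{st}=\int_s^tF_r\zeta_r\,dr,\qquad \mathbf Z_{st}=\sum_{i,j}\iint_{s<r<r'<t}DF^j_{r'}F^i_r\,\zeta^i_r\zeta^j_{r'}\,dr\,dr'.
$$

For $s<v<t$ they satisfy

$$
Z_{st}=Z_{sv}+Z_{vt},\qquad \mathbf Z_{st}=\mathbf Z_{sv}+\mathbf Z_{vt}+DZ_{vt}\,Z_{sv}.\tag{2.5}
$$

Apply Lemma 2.4 to the space derivatives of $Z$ up to order three and of $\mathbf Z$ up to order two. For $p>\max(d,10)$, Sobolev's embedding on the ball gives

$$
E\|Z_{st}\|_{C^2}^p\le C(t-s)^{p/2},\qquad E\|\mathbf Z_{st}\|_{C^1}^p\le C(t-s)^p.
$$

We now use Kolmogorov's criterion for rough paths [9, Theorem 3.1]. Its proof needs only these moments, the relations (2.5), and the bound $\|DZ'\,Z\|_{C^1}\le C\|Z'\|_{C^2}\|Z\|_{C^2}$. It yields a random $N\ge1$ with $EN\le C$ and

$$
\|Z_{st}\|_{C^2}\le N(t-s)^{2/5},\qquad \|\mathbf Z_{st}\|_{C^1}\le N(t-s)^{4/5}.
$$

We enlarge $N$ by a constant so that $|G_r+F_re_r|\le N(1+|e_r|)$.

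*Step 2: local expansion.* Put

$$
\Theta_{st}=X_t-X_s-\int_s^t(G_r+F_re_r)(X_r)\,dr-Z_{st}(X_s)-\mathbf Z_{st}(X_s),
$$

and $\Theta(\lambda)=\sup\{|\Theta_{st}|:A_t-A_s\le\lambda\}$. By (2.5),

$$
\Theta_{st}-\Theta_{sv}-\Theta_{vt}=Z_{vt}(X_v)-Z_{vt}(X_s)-DZ_{vt}(X_s)Z_{sv}(X_s)+\mathbf Z_{vt}(X_v)-\mathbf Z_{vt}(X_s).
$$

Suppose $\lambda\le1$ and $\Theta(\lambda)\le N\lambda^{4/5}$. If $A_v-A_s\le\lambda$, then

$$
|X_v-X_s-Z_{sv}(X_s)|\le3N\lambda^{4/5},\qquad |X_v-X_s|\le4N\lambda^{2/5}.
$$

Choose $v$ so that $A_v=(A_s+A_t)/2$. Taylor's formula then gives

$$
\Theta(2\lambda)\le2\Theta(\lambda)+15N^3\lambda^{6/5}.
$$

So the inequality $\Theta(\lambda)\le60N^3\lambda^{6/5}$ passes from $\lambda$ to $2\lambda$ whenever $\lambda\le\lambda_0:=(60N^2)^{-5/2}$.

For fixed $n$, almost surely $\zeta,e\in L^5[0,T]$, and

$$
|\Theta_{st}|\le C\Big(\int_s^t(1+|e_r|+|\zeta_r|)dr\Big)^2=O\big((t-s)^{8/5}\big).
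$$

The inequality thus holds for all small $\lambda$, and so for all $\lambda\le\lambda_0$. For $A_t-A_s\le\lambda_0$ we obtain

$$
|\Theta_{st}|\le60N^3(A_t-A_s)^{6/5},\qquad |X_t-X_s|\le4N(A_t-A_s)^{2/5}.\tag{2.6}
$$

In particular $(X^n)$ is tight.

*Step 3: $X$ almost solves (2.4).* Put

$$
U_t=X_t-x-\int_0^t(G_r+F_re_r+\Gamma_r)(X_r)\,dr-\int_0^tS_r(X_r)\,dW_r .
$$

Take a partition $t_j=j\eta$ of $[0,T]$, and put $x_j=X_{(t_j-\ell)^+}$. Call a quantity *negligible* if it tends to zero in probability when $n\to\infty$ and then $\eta\to0$.

By (2.6), $\sum_j|\Theta_{t_jt_{j+1}}|$ is negligible. So is the total error made by evaluating $Z_{t_jt_{j+1}}$ and $\mathbf Z_{t_jt_{j+1}}$ at $x_j$ instead of $X_{t_j}$. For $r\ge t_j$ the point $x_j$ is $\mathcal F_{\tau(r)}$-measurable, so Lemma 2.4 applies at $x_j$. It gives

$$
Z_{t_jt_{j+1}}(x_j)=\int_{t_j}^{t_{j+1}}S_v(x_j)\,dW_v+O_{L^2}(\sqrt\ell),
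$$

$$
\mathbf Z_{t_jt_{j+1}}(x_j)=\int_{t_j}^{t_{j+1}}\Gamma_r(x_j)\,dr+O(\ell)+M_j.
$$

The $O$ terms come from times within $\ell$ of the endpoints. The variable $M_j$ is an Itô integral over $[t_j-\ell,t_{j+1}]$ with $\|M_j\|_{L^2}\le C\eta$. For $\ell<\eta$, the $M_j$ with $j$ of a given parity are martingale differences. Their maximal partial sum is therefore $O_{L^2}(\sqrt\eta)$.

By tightness of $(X^n)$, replacing $x_j$ by $X_r$ in the integrals of $S$ and $\Gamma$ makes a negligible error. Hence $\max_j|U_{t_j}|$ is negligible. Since $(U^n)$ is tight and does not depend on $\eta$, we get $\sup_t|U^n_t|\to0$ in probability.

*Step 4: stability.* Fix $\epsilon>0$. By Itô's formula and the Lipschitz bounds, for $C$ large and independent of $\epsilon$,

$$
e^{-CA_t}\big(|X_t-U_t-Y_t|^2+\epsilon^2\big)
$$

is a positive supermartingale until $|U|$ reaches $\epsilon$. It starts at $\epsilon^2$, so it exceeds $\epsilon$ before that time with probability at most $\epsilon$. Since $(A^n_T)$ is tight and $\epsilon$ is arbitrary, the result follows. ∎

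### 2.3 Convergence and existence of optimal relaxed controls

We can now state the main result.

**Theorem 2.6.** *Assume (H1)–(H3), and pass to a subsequence along which $\mathbb K_n\to\mathbb K$.*

*1) The set $\mathcal P(\mathbb K)$ is compact, and the Hausdorff distance between $\mathcal P_n$ and $\mathcal P(\mathbb K)$ tends to zero.*

*2) An optimal $\mathbb K$-relaxed control exists, and $V_n\to V(\mathbb K)$.*

*3) If $J(u^n)-V_n\to0$, the associated laws are relatively compact, and each limit point is the law of an optimal $\mathbb K$-relaxed control.*

The proof uses three lemmas, all under these assumptions.

Choose multiples $\beta=\beta_n$ of $\Delta_n$ with $\beta\to0$ and $\ell/\beta\to0$. The intervals $[j\beta,(j+1)\beta)$ are called *blocks*. A *piece* is a strict control such that $u_t=a_0$ whenever $\tau(t)<0$.

Finitely many pieces can be *pasted* as follows. Take independent copies of all the pieces for each block, an independent Brownian past, and independent auxiliary variables. On block $j$, use the Brownian increments and the control that the copy of piece $\iota_j$ has on $[0,\beta)$. The index $\iota_j$ may depend on the past, the earlier blocks and the auxiliary variables. Let the filtration run through those of the copies, block after block. The result is a strict control, since $u_t$ depends on $\iota_j$ only if $\tau(t)\ge j\beta$.

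**Lemma 2.7.** *1) For any strict controls $u^n$ and $0\le s<t$, the distance from $(t-s)^{-1}\int_s^tq^{u^n}_rdr$ to $\mathbb K$ tends to zero in probability.*

*2) Given finitely many points $q_i\in\mathbb K$, there are, for each $n$, pieces indexed by $i$ such that any pasted controls satisfy*

$$
\int_0^t\big(q^{u^n}_r-q_{\iota_{\lfloor r/\beta\rfloor}}\big)dr\to0\quad\text{in probability, for each }t.
$$

**Proof.** Let $\hat q_j$ be $\beta^{-1}\int_{j\beta+\ell}^{(j+1)\beta-\ell}q^u_r\,dr$, with $e_r$ replaced by $\int_{r-\ell}^{\tau(r)}k(r-v)dW_v$. It depends only on the control and the increments of $W$ in block $j$. By (2.3) and (H3), it differs from the average of $q^u$ over the block by $o(1)$ in $L^1$. Also $\langle\hat q_j,f_i\rangle$ is bounded in $L^2$, uniformly in $i,j,n$.

Let $(\mathcal G_j)$ be any filtration for which $\hat q_j$ is $\mathcal G_{j+1}$-measurable. Orthogonality of martingale differences gives, uniformly in the control,

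$$
E\,\Big|\int_s^tq^u_r\,dr-\beta\sum_{j:\ \text{block }j\subset[s,t]}E[\hat q_j\mid\mathcal G_j]\Big|\to0.\tag{2.7}
$$

Let $\hat{\mathbb K}_n$ be the closure of the convex set of all expectations $E\hat q_0$.

Condition a strict control on an event of $\mathcal F_{j\beta}$ of positive probability, shift time by $j\beta$, and attach a new independent Brownian past. With $\mathcal F_{j\beta}$ regarded as initial information, this is again a strict control. So the mean of $\hat q_j$ on every such event lies in $\hat{\mathbb K}_n$. As this set is a countable intersection of closed half-spaces, $E[\hat q_j\mid\mathcal F_{j\beta}]\in\hat{\mathbb K}_n$ almost surely.

By (2.7), assertion 1) holds with $\hat{\mathbb K}_n$ in place of $\mathbb K$. Taking expectations with $[s,t]=[0,1]$ shows that $\mathbb K_n$ lies within $o(1)$ of $\hat{\mathbb K}_n$.

Conversely, any value $E\hat q_0$ is realized by a piece, since $\tau(t)<0$ implies $t<\ell$. For a pasted control, let $\mathcal G_j$ be generated by the past, the auxiliary variables and the blocks before $j$. Then $E[\hat q_j\mid\mathcal G_j]$ is the value of the piece $\iota_j$. Using a single piece in (2.7) shows that $\hat{\mathbb K}_n$ lies within $o(1)$ of $\mathbb K_n$.

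Thus $\hat{\mathbb K}_n\to\mathbb K$, which proves 1). For 2), choose pieces whose values tend to the $q_i$ and use (2.7) again. ∎

We regard triples as points of $\mathbb R^{\mathbb N}$ through the coordinates $\langle q,f_i\rangle$, and put $Q^n_t=\int_0^tq^{u^n}_rdr$.

**Lemma 2.8.** *For any strict controls $u^n$, the sequence $(X^n,Q^n)$ is tight. Each limit has the form $(X,\int_0^\cdot q_rdr)$, where $(q,X)$ is a $\mathbb K$-relaxed control.*

*One may adjoin finitely many $\mathcal F_{t_j}$-measurable variables $I^n_j$ with values in a fixed finite set. Their limits are then measurable at time $t_j$ in the filtration of the relaxed control.*

**Proof.** Tightness follows from Proposition 2.5 and the bound $\|q^u_r\|_{TV}\le C(1+|e_r|)$. Let $(X,Q,I)$ be the limit of a subsequence. Then $X$ is also the limit of $Y^n$, and $y^n_t=E\Psi(X^n_t)$ converges uniformly to $y_t=E\Psi(X_t)$.

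By Lemma 2.7, almost surely $(Q_t-Q_s)/(t-s)\in\mathbb K$ for all $s<t$. Hence $Q=\int_0^\cdot q_rdr$, where the left derivative $q$ has a progressively measurable version with values in $\mathbb K$.

By the Cauchy–Schwarz inequality,

$$
\int_0^{T+\ell}\!\!\int|K(r,v)-\bar k(r-v)|\,dv\,dr\le C\kappa\sqrt\ell\to0.
$$

It follows that $\int_0^T\int_r^\infty|R^0(r,r')-R(r'-r)|\,dr'dr\to0$. The martingale part $M^n$ of $Y^n$ has bracket

$$
\int_0^t\!\!\iint K(r,v)K(r',v)\,F_r(Y^n_v)F_{r'}(Y^n_v)^*\,dr\,dr'\,dv .
$$

In this integral and in $\Gamma$, all times lie within $\ell$ of each other. By tightness and uniform continuity on compact sets, we may evaluate the arguments $(t,Y^n,y^n)$ at time $r\wedge r'$, leaving the controls unchanged. Integrating in $v$, we obtain, uniformly in $t$ and in probability,

$$
M^n_t=Y^n_t-x-\int_0^t\bar b(r,Y^n_r,y^n_r,q^{u^n}_r)\,dr+o(1),
$$

$$
\langle M^n\rangle_t=\int_0^tc(r,Y^n_r,y^n_r,q^{u^n}_r)\,dr+o(1).
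$$

Each entry of $\bar b$ and $c$ has the form $\langle q,\phi(t,x,y)\rangle$ with $\phi$ continuous. On compact sets, $\phi$ is a uniform limit of finite sums $\sum_i\chi_i(t,x,y)f_i$ with continuous $\chi_i$. The integrators $\langle Q^n,f_i\rangle$ converge in law for the uniform topology, and the total variation of $Q^n$ is bounded in probability. So both integrals converge, jointly with $(Y^n,Q^n,I^n)$, to the same expressions in $(X,y,q)$.

Finally, $M^n$ has uniformly bounded moments of all orders, and $Q^n_{(t-\ell)^+}$ is adapted and has the same limit as $Q^n_t$. Therefore the martingale properties of $M^n$ and $M^n(M^n)^*-\langle M^n\rangle$ pass to the limit. They hold in the filtration generated at time $t$ by the past of $(X,Q)$ and the $I_j$ with $t_j\le t$. ∎

**Lemma 2.9.** *For every $P\in\mathcal P(\mathbb K)$, the distance from $P$ to $\mathcal P_n$ tends to zero.*

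**Proof.** *Step 1: step controls.* On each interval of a fine grid, replace $q$ by its average over the preceding interval, rounded to a finite subset of $\mathbb K$. Use a fixed value on the first interval. These processes converge to $q$ in $dt\otimes dP$ measure. By the BDG and Gronwall inequalities, the states driven by the same $B$ converge uniformly in $L^2$.

So we may assume that $q_t=q_{I_j}$ on $[t_j,t_{j+1})$, for a finite partition, finitely many $q_i\in\mathbb K$ and $\mathcal F_{t_j}$-measurable indices $I_j$.

*Step 2: continuous decision rules.* Put $y_t=E\Psi(X_t)$. Call *frozen* the system in which $y_t$ replaces the mean-field term. By uniqueness for this Lipschitz system, the conditional law of $X$ on $[t_j,t_{j+1}]$ given $\mathcal F_{t_j}$ is a fixed kernel in $(X_{t_j},I_j)$. Hence the law of $(X,I)$ is determined by the conditional laws $p_j$ of $I_j$ given $(X|_{[0,t_j]},I_0,\dots,I_{j-1})$.

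Given $\epsilon>0$, choose continuous probability kernels $p'_j$ with $\sum_jE\|p_j-p'_j\|_{TV}\le\epsilon$. Let $P'$ be the joint law of the frozen state and the indices under the rules $p'_j$. Changing one rule at a time shows that $P'$ is within $\epsilon$ of the law of $(X,I)$ in total variation.

*Step 3: strict controls.* In the $n$-th regime, paste the pieces of Lemma 2.7, and solve the frozen version of (2.1) along the way, obtaining $\hat X^n$. At time $t_j$, draw $I^n_j$ by applying $p'_j$ to the past of $\hat X^n$ and the earlier indices. Use piece $I^n_j$ on the blocks starting in $[t_j,t_{j+1})$. Let $X^n$ be the solution of (2.1) for the resulting control.

The pair $(X^n,\hat X^n)$ solves a system in $\mathbb R^{2d}$ satisfying (H1). Let $(X',\hat X',q',I')$ be any limit given by Lemma 2.8. By Lemma 2.7, $q'_t=q_{I'_j}$ on $[t_j,t_{j+1})$. The rules $p'_j$ are continuous, so they pass to the limit. Hence $(\hat X',I')$ has law $P'$.

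Put $y'_t=E\Psi(X'_t)$. By Step 2,

$$
|y'_t-y_t|\le CE|X'_t-\hat X'_t|+C\epsilon .
$$

The drift of $X'-\hat X'$ is bounded by $C(|X'-\hat X'|+|y'-y|)$. By the formula for $c$, its bracket density is bounded by the square of such a quantity. Gronwall's lemma gives $E\sup_t|X'_t-\hat X'_t|^2\le C\epsilon^2$.

Thus $\limsup_n\operatorname{dist}(P,\mathcal P_n)$ is bounded by a quantity tending to zero with $\epsilon$. ∎

**Proof of Theorem 2.6.** By Lemma 2.8, any laws $P_j\in\mathcal P_{n_j}$, with $n_j\to\infty$, have a subsequence converging to a point of $\mathcal P(\mathbb K)$. Hence $\sup_{P\in\mathcal P_n}\operatorname{dist}(P,\mathcal P(\mathbb K))\to0$.

Given a sequence $P^j\in\mathcal P(\mathbb K)$, Lemma 2.9 provides $n_j\to\infty$ and $P_j\in\mathcal P_{n_j}$ within $1/j$ of $P^j$. So $\mathcal P(\mathbb K)$ is compact. The convergence in Lemma 2.9 is then uniform in $P$, which proves 1). Assertions 2) and 3) follow from the continuity of $J$. ∎

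The same construction gives the classical chattering principle [1, 8] in the form needed below. We write $\overline{\mathrm{co}}$ for the closed convex hull.

**Lemma 2.10.** *For $\mathbb M$ as in Definition 2.2, $V(\mathbb M)=V(\overline{\mathrm{co}}\,\mathbb M)$.*

**Proof.** Repeat the proof of Lemma 2.9 for $\overline{\mathrm{co}}\,\mathbb M$, taking each $q_i$ to be a finite convex combination of points of $\mathbb M$. In Step 3, use the relaxed equation for the pair, with an $\mathbb M$-valued control that cycles through these points with period $1/n$ and the prescribed proportions. The pair is an Itô process with bounded coefficients, so it is tight. The last two paragraphs of the proof of Lemma 2.8 identify its limits. Hence $\mathcal P(\mathbb M)$ is dense in $\mathcal P(\overline{\mathrm{co}}\,\mathbb M)$. ∎

Next we show that the bound on $\kappa_n$ cannot be dropped, and that the limit values determine $\mathbb K$.

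**Proposition 2.11.** *1) Suppose that (H3)(i) holds, $\Delta_n=0$, and $(\kappa_n)$ is unbounded. For the scalar equation $dX=u\,\xi\,dt$ with $\mathbb A=\{-1,1\}$, the set $\bigcup_n\mathcal P_n$ is not tight.*

*2) Assume (H3). The values $V_n$ converge for every $d$, $T$ and all data satisfying (H1), (H2) if and only if $(\mathbb K_n)$ converges.*

**Proof.** 1) Take $u=\operatorname{sign}e$. Then $X_T-x=\int_0^T|e|\,dt+\int_0^Tu\zeta\,dt$. The second term is bounded in $L^2$ by Lemma 2.4. The first has mean $T\kappa\sqrt{2/\pi}$ and second moment at most $T^2\kappa^2$. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded below.

2) Sufficiency is Theorem 2.6. Suppose that $\mathbb K\ne\mathbb K'$ are two limit points. By convexity and density, there is a functional

$$
\Lambda(q)=\langle\mu,h\rangle+\sum_{i\le m}\langle\nu^i,\psi_i\rangle+\sum_{j\le N}\langle\pi,\phi_j\otimes\phi'_j\rangle,
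$$

with $h,\psi_i,\phi_j,\phi'_j\in C(\mathbb A)$, whose minima on the two sets differ. Take the state $(x_1,\dots,x_N,z)$ started at $0$, with $b=0$, running cost $h$, terminal cost $g=\sin z$, and

$$
\sigma_1=\Big(\phi_1,\dots,\phi_N,\ \psi_1+\sum_j\phi'_j\sin x_j\Big),\qquad \sigma_i=(0,\dots,0,\psi_i)\quad(i\ge2).
$$

Then $\langle\mu,h\rangle+L^qg(0)=\Lambda(q)$. Itô's formula gives $V(\mathbb K)=T\min_{\mathbb K}\Lambda+O(T^{3/2})$, and likewise for $\mathbb K'$. For small $T$, the sequence $(V_n)$ has two different limit points. ∎

### 2.4 Computation of the limit

For a periodic measurable $w:\mathbb R\to\mathbb A$, write $\operatorname{av}$ for the average in $s$ over a period, and put

$$
\mu^w=\operatorname{av}\delta_{w_s},\qquad C^w(r)=\operatorname{av}\delta_{(w_s,w_{s+r})},\qquad \pi^w_n=\int_0^\infty R_n(r)C^w(r)\,dr .
$$

**Lemma 2.12.** *Assume (H3) and $\kappa_n\to0$. Then $\mathbb K_n$ is at Hausdorff distance $o(1)$ from the closed convex hull of the triples $(\mu^w,0,\pi^w_n)$, where $w$ is constant on cells and its period is a multiple of $\Delta_n$.*

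**Proof.** The component $\nu$ is $O(\kappa_n)$ on $\mathbb K_n$. Restrict a sample path of $u$ to the shortest interval $[0,p)$ with $p\ge1$ a multiple of $\Delta$, and repeat it periodically. The resulting $\mu^w,\pi^w_n$ differ by $O(\ell)$ from the corresponding components of $\int_0^1q^u_tdt$. Taking expectations gives one inclusion.

For the other, take $u_t=w_{t+U}$, with $U$ independent of $W$ and uniform among the multiples of $\Delta$ in one period. Then $Eq^u_t$ is $\Delta$-periodic with mean $(\mu^w,0,\pi^w_n)$. ∎

**Corollary 2.13 (fast switching).** *Let $k_n=\varepsilon_n^{-1}k(\cdot/\varepsilon_n)$, with $k\in L^1\cap L^2$ and $\int k=1$. Suppose that $\varepsilon_n$, $\vartheta_n$, $\kappa_n$ and $\Delta_n/\varepsilon_n$ tend to zero. Put $R_k(r)=\int k(v)k(v+r)dv$.*

*1) Assumption (H3) holds, and $\mathbb K_n$ converges to*

$$
\mathbb K(k)=\overline{\mathrm{co}}\,\Big\{\Big(\mu^w,\ 0,\ \int_0^\infty R_k(r)C^w(r)\,dr\Big):\ w\text{ periodic}\Big\}\supset\mathbb M_0 .
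$$

*2) Suppose in addition that $k\ge0$ and, for all $i,a,a',t,y$,*

$$
[\partial_i^a-\partial_i^{a_0},\ \partial_i^{a'}-\partial_i^{a_0}]=0.\tag{2.8}
$$

*Then $V_n\to V(\mathbb M_0)$, the value of the averaged model.*

Condition (2.8) holds if $\sigma$ does not depend on $x$, if $\mathbb A$ has two points, or if $\sigma$ is affine in a scalar control.

**Proof.** 1) Take $\ell_n=\vartheta_n+\Delta_n$. Then $\int_{\ell_n/\varepsilon_n}^\infty k^2\le\varepsilon_n\kappa_n^2$. So $k1_{[\ell_n/\varepsilon_n,\infty)}\to0$ in $L^2$, and hence in $L^1$ by dominated convergence. This gives (H3), and also $\varepsilon_nR_n(\varepsilon_n\,\cdot)\to R_k$ in $L^1$.

Rescale time by $\varepsilon_n$ in Lemma 2.12. The cells now have length tending to zero, and step functions are dense for convergence in measure. Hence $\mathbb K_n\to\mathbb K(k)$.

The function $C^w$ is periodic with mean $\mu^w\otimes\mu^w$, and $\int_0^\infty R_k=\frac12$. Replacing $w_s$ by $w_{Ns}$ and letting $N\to\infty$ shows that $\mathbb M_0\subset\mathbb K(k)$.

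2) For the triple associated with $w$, the probabilities $\bar\mu_s=\int k(r)\delta_{w_{s+r}}dr$ satisfy

$$
\mu=\operatorname{av}\bar\mu_s,\qquad \pi+\pi^\top=\operatorname{av}\,\bar\mu_s\otimes\bar\mu_s .
$$

So replacing $\pi$ by $\frac12(\pi+\pi^\top)$ maps $\mathbb K(k)$ into $\overline{\mathrm{co}}\,\mathbb M_0$. This replacement changes $L^q$ by $\frac12\sum_i\iint[\partial^a_i,\partial_i^{a'}]\,d\pi$. By (2.8),

$$
[\partial^a_i,\partial_i^{a'}]=[\partial_i^a,\partial_i^{a_0}]-[\partial_i^{a'},\partial_i^{a_0}].
$$

The two marginals of $\pi$ are equal, so the change is zero. Thus $\mathcal P(\mathbb K(k))=\mathcal P(\overline{\mathrm{co}}\,\mathbb M_0)$. Apply Theorem 2.6 and Lemma 2.10. ∎

**Example.** In general the limit is neither classical model. Let $\mathbb A$ be the circle, $m=1$, $b=0$, $X_0=0$, and

$$
\sigma(x,a)=(\cos a,\ \sin a,\ \sin x_1\sin a-\sin x_2\cos a).
$$

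Use the constant relaxed action given by $w_s=\omega s$. Then

$$
E\big[(X^1_T)^2+(X^2_T)^2\big]=T\,\Big|\int k(r)e^{i\omega r}dr\Big|^2,\qquad EX^3_T=T\int_0^\infty R_k(r)\sin\omega r\,dr+O(T^2).
$$

For every $\mathbb M_\rho$-relaxed control, the first quantity is at most $T$ and the second is $O(T^2)$. For $k=2\cdot1_{[0,1]}-1_{(1,2]}$ and $\omega=3$, the first quantity exceeds $T$. For every $k$, some $\omega$ makes the sine transform nonzero, so a bracket drift appears.

We turn to fractional noise. For $\alpha=H-\frac12\in(0,\frac12)$, let

$$
B^H_t=\int\big[(t-v)_+^\alpha-(-v)_+^\alpha\big]dW_v.
$$

This is a fractional Brownian motion, up to a factor tending to $1$ as $H\downarrow\frac12$.

**Corollary 2.14 (fractional noise).** *Let $H_n\downarrow\frac12$, and let $\vartheta_n,\Delta_n>0$ tend to zero, with*

$$
(H_n-\tfrac12)^2/\vartheta_n\to0,\qquad \Delta_n^{2H_n-1}\to\rho\in[0,1].
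$$

*1) Let $\xi_t=(B^{H_n}_t-B^{H_n}_{t-\lambda_n})/\lambda_n$, where $\lambda_n/\min(\vartheta_n,\Delta_n)\to0$. Then (H3) holds and $\mathbb K_n\to\overline{\mathrm{co}}\,\mathbb M_\rho$. Hence $V_n\to V(\mathbb M_\rho)$, the value for the generator (2.2).*

*2) Suppose that $b,\sigma$ depend only on $(x,a)$, and that $b$ has two bounded continuous derivatives in $x$. Then the values for the Young equation $dX=b\,dt+\sigma\,dB^{H_n}$ also converge to $V(\mathbb M_\rho)$.*

**Proof.** 1) The kernel is $k(r)=\lambda^{-1}(r^\alpha-(r-\lambda)_+^\alpha)\ge0$. Take $\ell=\vartheta+\Delta$. For large $n$ we have $\kappa^2\le\int_\vartheta^\infty k^2\le C\alpha^2/\vartheta$, and $\int_0^\ell k$ lies between $\vartheta^\alpha\ge\alpha^{2\alpha}$ and $1$. So (H3) holds and Lemma 2.12 applies. The errors $o(1)$ below are uniform in $w$.

For $w$ constant on cells,

$$
\|C^w(r)-C^w(r')\|_{TV}\le2|r-r'|/\Delta.\tag{2.9}
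$$

Let $S,S'$ be independent with density $\alpha r^{\alpha-1}$ on $(0,1)$. Up to $o(1)$ in $L^1$, $\bar k$ is the density of $S$ plus an independent uniform variable on $[0,\lambda]$. By (2.9),

$$
2\pi^w_n=E\,C^w(|S-S'|)+o(1).
$$

Put $\gamma(r)=2\alpha r^{2\alpha-1}$, a probability density on $(0,1)$. The density of $|S-S'|$ is at most

$$
\gamma(r)\cdot\alpha\int_0^\infty s^{\alpha-1}(1+s)^{\alpha-1}ds=(1+o(1))\,\gamma(r).
$$

It is therefore within $o(1)$ of $\gamma$ in $L^1$, and

$$
2\pi^w_n=\int_0^1\gamma(r)C^w(r)\,dr+o(1).
$$

By (2.9), the range $r\le\Delta$ contributes $\Delta^{2\alpha}\operatorname{diag}\mu^w+O(\alpha)$.

For the range $r>\Delta$, put $\bar\mu^r_s=r^{-1}\int_0^r\delta_{w_{s+v}}dv$. For $f,f'\in C(\mathbb A)$, Parseval's formula gives

$$
\langle C^w(r),f\otimes f'\rangle=\sum_\omega c_\omega e^{i\omega r},\qquad \operatorname{av}\langle\bar\mu^r_s,f\rangle\langle\bar\mu^r_s,f'\rangle=\sum_\omega c_\omega\operatorname{sinc}^2\frac{\omega r}2,
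$$

where $\operatorname{sinc}x=\sin x/x$ and $\sum|c_\omega|\le\|f\|_\infty\|f'\|_\infty$. The function $(e^{ix}-\operatorname{sinc}^2(x/2))/x$ has a bounded primitive on $\mathbb R$. Integrating by parts against the monotone function $r^{2\alpha}\le1$ gives

$$
\sup_\omega\Big|\int_\Delta^1\gamma(r)\Big(e^{i\omega r}-\operatorname{sinc}^2\frac{\omega r}2\Big)dr\Big|\le C\alpha .
$$

The products $f\otimes f'$ span a dense subspace of $C(\mathbb A^2)$. Hence, in the weak metric,

$$
2\pi^w_n=\rho\operatorname{diag}\mu^w+\int_\Delta^1\gamma(r)\operatorname{av}(\bar\mu^r_s\otimes\bar\mu^r_s)\,dr+o(1).\tag{2.10}
$$

Now $\operatorname{av}\bar\mu^r_s=\mu^w$ and $\int_\Delta^1\gamma\to1-\rho$. So $\mathbb K_n$ lies within $o(1)$ of $\overline{\mathrm{co}}\,\mathbb M_\rho$.

Conversely, let $w$ cycle through $N$ fixed actions, one per cell, and let $\mu$ be their empirical measure. Then $\|\bar\mu^r_s-\mu\|_{TV}\le2N\Delta/r$, while $\int_\Delta^1\gamma(r)(\Delta/r)\,dr\le2\alpha/(1-2\alpha)$. By (2.10),

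$$
2\pi^w_n\to\rho\operatorname{diag}\mu+(1-\rho)\,\mu\otimes\mu .
$$

Empirical measures are dense and the sets $\mathbb K_n$ are convex, so $\mathbb K_n\to\overline{\mathrm{co}}\,\mathbb M_\rho$. Theorem 2.6 and Lemma 2.10 give the convergence of the values.

2) Fix $n$ and $H'\in(\frac12,H_n)$. As $\lambda\to0$, $\int_0^\cdot\xi\,dt\to B^{H_n}$ almost surely in $H'$-Hölder norm. For vector fields in $C^2_b$, the solution of a Young equation is locally Lipschitz in the initial point and the driver, with constants depending on the fields only through their $C^2_b$ norms [10, Theorem 10.26].

There are finitely many cells, so the states converge in probability, uniformly over all controls. Choose $\lambda_n$ as in 1), and so small that the two values differ by at most $1/n$. Then apply 1). ∎

In the last regime, prediction contributes to the limit.

**Corollary 2.15 (sampling without delay).** *Let $k_n=\varepsilon_n^{-1}k(\cdot/\varepsilon_n)$, with $k\in L^1\cap L^2$, $\int k=1$ and*

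$$
I=\int_0^\infty\Big(\int_r^\infty k^2\Big)^{1/2}dr<\infty.
$$

*Suppose that $\vartheta_n=0$, $\Delta_n\to0$ and $\sqrt{\varepsilon_n}/\Delta_n\to\theta\in[0,\infty)$. Put $\tilde k(r)=\int_r^\infty k$ for $r>0$. Then (H3) holds, and $\mathbb K_n$ converges to the set of triples*

$$
\Big(E\delta_a,\ \ \theta\|\tilde k\|_{L^2}\,E[z\,\delta_a],\ \ \tfrac12E\delta_{(a,a)}\Big),
$$

*where $(a,z)$ ranges over all random pairs in $\mathbb A\times\mathbb R^m$ with $z$ standard Gaussian.*

**Proof.** Monotonicity gives $(\int_r^\infty k^2)^{1/2}\le I/r$. So (H3)(i) holds with $\ell=\Delta+\varepsilon^{1/4}$. Also $\kappa\le I\sqrt\varepsilon/\Delta$, and $\|\tilde k\|_{L^2}\le I$ by Minkowski's inequality.

Since $\Delta/\varepsilon\to\infty$, we have $\int_0^\infty|R_n(r)|\min(1,r/\Delta)\,dr\to0$. The third component of $q^u$, averaged over cell $j$, is therefore $\frac12\delta_{(u_{j\Delta},u_{j\Delta})}+o(1)$.

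By the stochastic Fubini theorem, the average of $e$ over this cell is $s_nz_j$. Here $z_j$ is standard Gaussian and $\mathcal F_{j\Delta}$-measurable, and

$$
s_n=\frac{\sqrt\varepsilon}\Delta\,\big\|\tilde k-\tilde k(\cdot+\Delta/\varepsilon)\big\|_{L^2(0,\infty)}\to\theta\|\tilde k\|_{L^2}.
$$

So the mean of $q^u$ over each cell lies within $o(1)$ of the stated set, which is compact and convex. Conversely, any joint law of $(a,z)$ is realized by drawing $u_{j\Delta}$ from its conditional law given $z_j$. ∎

In this regime the Hamiltonian of the limit problem is a Gaussian average of minima:

$$
\min_{q\in\mathbb K}\big\{L^qf+\langle\mu,h\rangle\big\}=E\min_{a\in\mathbb A}\Big\{b(a)\cdot\nabla f+\tfrac12\sum_i(\partial^a_i)^2f+\theta\|\tilde k\|_{L^2}\sum_iz_i\,\partial_i^af+h(a)\Big\}.
$$

## 3. Conclusion

Under (H1)–(H3), every white noise limit of a mean-field control problem with controlled diffusion is a relaxed problem with actions $(\mu,\nu,\pi)$, and this problem has an optimal control. The two models compared in [1] both occur as limits, in Stratonovich form. So do models between them, and models with additional drift or variance. Which one occurs depends on the noise, the delay and the holding time only through the set $\mathbb K$.

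We have not treated non-Gaussian noise, Young or rough equations driven by fractional Brownian motion with $H<\frac12$, or regimes in which $\kappa_n$ is unbounded.

## References

[1] K. Bahlali, M. Mezerdi, B. Mezerdi, On the relaxed mean-field stochastic control problem, arXiv:1702.00464 (2017).

[2] I. Bailleul, S. Riedel, Rough flows, *J. Math. Soc. Japan* 71 (2019).

[3] V. Borkar, V. Gaitsgory, On existence of limit occupational measures set of a controlled stochastic differential equation, *SIAM J. Control Optim.* 44 (2005).

[4] A. Chala, The relaxed optimal control problem for mean-field SDEs systems and application, *Automatica* 50 (2014).

[5] A. M. Davie, Differential equations driven by rough paths: an approach via discrete approximation, *Appl. Math. Res. Express* (2008).

[6] J. Diehl, P. K. Friz, P. Gassiat, Stochastic control with rough paths, *Appl. Math. Optim.* 75 (2017).

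[7] N. El Karoui, S. Méléard, Martingale measures and stochastic calculus, *Probab. Theory Related Fields* 84 (1990).

[8] N. El Karoui, D. H. Nguyen, M. Jeanblanc-Picqué, Compactification methods in the control of degenerate diffusions: existence of an optimal control, *Stochastics* 20 (1987).

[9] P. K. Friz, M. Hairer, *A Course on Rough Paths*, 2nd ed., Springer, 2020.

[10] P. K. Friz, N. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.

[11] M. Hairer, X.-M. Li, Averaging dynamics driven by fractional Brownian motion, *Ann. Probab.* 48 (2020).

[12] A. G. Kofman, G. Kurizki, Universal dynamical control of quantum mechanical decay: modulation of the coupling to the continuum, *Phys. Rev. Lett.* 87 (2001).

[13] B. Kotlov, Strong relaxed dynamics in stochastic control, arXiv:2611.10590 (2026).

[14] H. J. Kushner, W. Runggaldier, Nearly optimal state feedback controls for stochastic systems with wideband noise disturbances, *SIAM J. Control Optim.* 25 (1987).

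[15] D. Lacker, Limit theory for controlled McKean–Vlasov dynamics, *SIAM J. Control Optim.* 55 (2017).

[16] S. Pradhan, Z. Selk, S. Yüksel, Robustness of optimal controlled diffusions with near-Brownian noise via rough paths theory, arXiv:2310.09967 (2023).

[17] L. C. G. Rogers, Arbitrage with fractional Brownian motion, *Math. Finance* 7 (1997).

[18] D. W. Stroock, S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.

[19] H. J. Sussmann, Limits of the Wong–Zakai type with a modified drift term, in *Stochastic Analysis*, Academic Press, 1991.
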